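\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\bP}{\bar\Phi}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cF}{\mathcal F}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\DeclareMathOperator{\dist}{dist}

\title{The Cost of Uniformity over Correlation Functions\\ in Importance Sampling for Gaussian Extremes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study importance sampling for the probability that a Gaussian random field exceeds a high level $b$. One weighted sample of white noise must serve a whole class of correlation functions, as well as all means and standard deviations in fixed ranges $[\mu_l,\mu_u]$ and $[\sigma_l,\sigma_u]$. Each field may be built by any linear map that gives it the correct law, but the sample and its weights are fixed in advance. Let $V$ be the smallest possible worst-case relative second moment. Over all continuous fields on $[0,1]^d$ whose standardized supremum has mean at most $m$, we prove that $\log V\sim m^2b^2/(4\sigma_l^2\log b)$, and an explicit scheme without tuning parameters attains this value. Over fields with a given $\alpha$-H\"older bound in mean square, $\log V\asymp b^{2d/(d+2\alpha)}$, and the same scheme attains this order. For a fixed number $M\ge2$ of sites and $\sigma_l<\sigma_u$, we obtain $V\asymp b^{(M+3)/2}$, whereas the Cholesky factorization cannot do better than $b^{M+1}$. Finally, one sample can be consistent simultaneously over the H\"older class if and only if $\alpha>d/2$.
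\end{abstract}

\section{Introduction}

Let $\{f(t):t\in T\}$ be a centered, continuous Gaussian random field on a compact set $T$, with unit variance and correlation function $r$. The quantity to be computed is
$$
w_{r,\sigma,\mu}(b)=P\Big(\sup_{t\in T}\{\sigma(t)f(t)+\mu(t)\}>b\Big),\qquad b\to\infty,
$$
where $\mu$ and $\sigma$ are continuous functions with values in given intervals $[\mu_l,\mu_u]$ and $[\sigma_l,\sigma_u]\subset(0,\infty)$.

When the model is completely specified, efficient importance sampling methods are available \cite{ABL,LL,OMC}. Their changes of measure depend on the model, so a new model calls for a new simulation. Li and Xu \cite{LX} asked for one simulation that can be reused throughout a class of models. For a fixed H\"older continuous $r$, they constructed, after discretization, a single change of measure whose relative second moment is polynomial in $b$, uniformly over H\"older functions $\mu$ and $\sigma$. Uniform efficiency for sums of random variables was studied in \cite{GJ}, and optimal densities for several expectations in \cite{BM}. In a fixed finite dimension, rescaling the input is a well-known way of treating many rare events without knowing their shape \cite{Bu,DM}.

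The mean and the variance describe only the marginal laws of a field. In spatial statistics and in credit risk, the dependence is often the least certain part of the model. This paper determines the cost of leaving $r$ unspecified as well. Fields with different correlation functions typically have mutually singular laws, so stored paths cannot be reweighted from one to another. We therefore store weighted copies of the driving white noise, and map them linearly to each field of interest.

This raises a question that is absent when $r$ is fixed. A correlation function has many square roots. They give the same law to the field, but they place the rare event in different parts of the noise space. One may try to choose the square roots so that the rare events of different models overlap, and a lower bound has to allow for every such choice. Let $V$ denote the worst-case relative second moment, minimized over the change of measure and over the square roots. Our results are as follows.

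\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}\hline
Class of correlation functions & Minimax cost & \\ \hline
all, on $M\ge2$ sites, $M$ fixed, $\sigma_l<\sigma_u$ & $V\asymp b^{(M+3)/2}$ & Theorem \ref{t:fixed}\\
all, on $M\ge 2$ sites, uniformly in $M$ & $\log V\asymp M\log(1+b^2/M)$ & Theorem \ref{t:allM}\\
continuous fields on $[0,1]^d$, $E\sup f\le m$ & $\log V\sim m^2b^2/(4\sigma_l^2\log b)$ & Theorem \ref{t:bounded}\\
mean-square $\alpha$-H\"older ball on $[0,1]^d$ & $\log V\asymp b^{2d/(d+2\alpha)}$ & Theorem \ref{t:holder}\\ \hline
\end{tabular}
\end{center}

The last three lines are attained by one explicit scheme, which depends neither on $b$ nor on the class. In particular, a single change of measure is weakly efficient for every continuous Gaussian field, uniformly as long as $E\sup f$ stays bounded. On the other hand, the polynomial efficiency of \cite{LX} cannot be made uniform over a H\"older class of correlation functions, even if only stationary fields are allowed. The first line needs a new factorization, which halves the power of $b$ that the Cholesky factorization pays for the unknown correlations. We also show that if $r$ is chosen from a H\"older class after the sample has been seen, then consistent estimation is possible exactly when $\alpha>d/2$ (Theorem \ref{t:simul}).

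Several classical ideas enter the proofs. We use the normalized envelope of Shtarkov \cite{Sh} and a Hellinger bound of the type given by Haussler and Opper \cite{HO}. The counting of Gram matrices is in the spirit of the encoding argument of Larsen and Nelson \cite{LN}. The new factorization combines an analogue of rate splitting \cite{RU} with rounding to a low-dimensional face of a polytope, as in \cite{BF}.

Section \ref{s:crit} defines the efficiency criterion and explains the role of the factorization. Section \ref{s:main} describes the scheme and states the theorems. All proofs are in Section \ref{s:proofs}.

\section{Efficiency Criteria}\label{s:crit}

\subsection{Importance sampling on the driving noise}

Let $P$ be the law of a sequence $\xi=(\xi_1,\xi_2,\dots)$ of independent standard normal variables, and let $E$ denote its expectation. A \emph{factorization} of $r$ is a map $v_r:T\to\ell^2$ with $\ip{v_r(t)}{v_r(t')}=r(t,t')$. Under $P$, the field $f_r(t)=\ip{\xi}{v_r(t)}$ has correlation function $r$; we always take its continuous version. Cholesky, spectral, Karhunen--Lo\`eve and moving average representations are all of this form.

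A \emph{scheme} for a class $\cR$ of correlation functions consists of a probability measure $Q$ equivalent to $P$ and a factorization of each $r\in\cR$. With $W=dP/dQ$, it gives the unbiased estimators
$$
L_{r,\sigma,\mu}(b)=W(\xi)\,I\Big(\sup_{t\in T}\{\sigma(t)f_r(t)+\mu(t)\}>b\Big),\qquad \xi\sim Q .
$$
As in \cite{LX}, the weight $W$ is common to all models. Equivalence of $Q$ and $P$ is no real restriction. A singular part of $Q$ is wasted, and replacing $Q$ by $(P+Q)/2$ at most doubles the second moment.

\begin{definition}[Minimax cost]
The cost of uniformity over $\cR$ is
$$
V(\cR,b)=\inf_{\text{schemes}}\ \sup_{r\in\cR,\ \sigma,\ \mu}\ \frac{E^QL^2_{r,\sigma,\mu}(b)}{w^2_{r,\sigma,\mu}(b)} .
$$
Here $\sigma$ and $\mu$ range over all continuous functions with values in $[\sigma_l,\sigma_u]$ and $[\mu_l,\mu_u]$. The scheme may depend on $b$, and $v_r$ may depend on $r$ in an arbitrary way.
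\end{definition}

By Chebyshev's inequality, $O(V\varepsilon^{-2}\delta^{-1})$ stored noise vectors give relative error $\varepsilon$ with probability $1-\delta$ for any one model. On a class where $E\sup f$ is bounded, $|\log w|\asymp b^2$ uniformly. Uniform polynomial efficiency of order $q$, in the sense of \cite{LX}, then means $V=O(b^{2q})$. Uniform weak efficiency means $\log V=o(b^2)$.

For large $b$, the event of interest is that $f$ crosses the boundary $u=(b-\mu)/\sigma$, whose values lie in $[z_0,z_1]$. We write
$$
z_0=\frac{b-\mu_u}{\sigma_u},\qquad z_1=\frac{b-\mu_l}{\sigma_l},\qquad J=1+z_0(z_1-z_0).
$$
Thus $J\asymp b^2$ if $\sigma_l<\sigma_u$, $J\asymp b$ if only the mean varies, and $J=1$ if neither varies.

\begin{remark}
Our lower bounds use only constant $\sigma$ and $\mu$. They therefore hold for the H\"older classes of means and variances in \cite{LX}. They concern schemes as just defined, and do not apply to methods that shift the stored noise or compute new weights for each $r$. The quantity $V$ measures the number of replications, not the work needed to factorize $r$.
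\end{remark}

\subsection{The role of the factorization and an example}

Let $\cF_M$ be the class of all correlation matrices on $T=\{1,\dots,M\}$.

\begin{proposition}\label{p:chol}
Fix $M\ge2$. If every $r\in\cF_M$ is given its Cholesky factorization, then the best choice of $Q$ has a worst-case relative second moment of order $Jb^{M-1}$.
\end{proposition}

The factor $b^{M-1}$ counts the directions that the last row of the Cholesky factor can take, at resolution $1/b$. Other factorizations use fewer directions.

\begin{example}
Let $M=2$ and $r(1,2)=\cos\vartheta$. The Cholesky factorization places the two unit vectors at angles $0$ and $\vartheta$, and so uses about $b$ directions. Write instead $\vartheta=\vartheta_1-\vartheta_2$, where $\vartheta_1$ is a multiple of $b^{-1/2}$ and $0\le\vartheta_2<b^{-1/2}$. Place the vectors at angles $\vartheta_1$ and $\vartheta_2$. Each vector now carries half of the digits of $\vartheta$, and only $O(b^{1/2})$ directions occur.
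\end{example}

\section{Uniformly Efficient Estimation}\label{s:main}

Our basic change of measure, denoted by $Q^*$, inflates the variances of a random number of leading noise coordinates.

\begin{algorithm}[H]
\caption{Simulating $\xi$ under $Q^*$}\label{alg}
Draw independent positive integers $k$ and $\gamma$, each equal to $j$ with probability $2^{-j}$\;
For $j\le k$, draw $\xi_j$ independently from $N\big(0,\,1+e^{\gamma\sqrt{k/j}}\big)$\;
For $j>k$, draw $\xi_j$ independently from $N(0,1)$.

\KwOut{$\xi=(\xi_1,\xi_2,\dots)$}
\end{algorithm}

With $s_j^2=1+e^{\gamma\sqrt{k/j}}$, its density is
\begin{equation}\label{e:dens}
\frac{dQ^*}{dP}=\sum_{k,\gamma\ge1}2^{-k-\gamma}\prod_{j\le k}s_j^{-1}\exp\Big\{\frac12(1-s_j^{-2})\xi_j^2\Big\}.
\end{equation}
We pair $Q^*$ with the pivoted Cholesky factorization. Choose $t_j$ to maximize the conditional variance of $f(t)$ given $f(t_1),\dots,f(t_{j-1})$. The $j$th coordinate $v_j(t)$ of $v_r(t)$ is the covariance of $f(t)$ with the standardized innovation at $t_j$. If all conditional variances vanish, the remaining coordinates are zero. The largest conditional variance tends to zero by compactness, so this is a factorization. Let $V^*(\cR,b)\ge V(\cR,b)$ be the worst-case relative second moment of this scheme.

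\subsection{Discrete case}

\begin{theorem}\label{t:fixed}
For every fixed $M\ge2$, we have $V(\cF_M,b)\asymp Jb^{(M-1)/2}$ as $b\to\infty$.
\end{theorem}

When $\sigma_l<\sigma_u$, the best order of uniform polynomial efficiency is therefore $q=(M+3)/4$. The upper bound rests on a geometric fact, Lemma \ref{l:universal}: there are $O(\delta^{-(M-1)/2})$ points on the sphere such that any $M$ unit vectors can be moved rigidly to within $\delta$ of these points. The next theorem lets $M$ grow with $b$.

\begin{theorem}\label{t:allM}
\begin{enumerate}
\item[(i)] There are positive constants $c,C,b_0$, independent of $M$, such that for $M\ge2$ and $b\ge b_0$,
$$
cM\log(1+b^2/M)\le\log V(\cF_M,b)\le\log V^*(\cF_M,b)\le CM\log(1+b^2/M).
$$
\item[(ii)] If $b\to\infty$ and $M/b^2\to\infty$, then $\log V(\cF_M,b)\sim b^2/(2\sigma_l^2)$.
\end{enumerate}
\end{theorem}

The exponent in (ii) is that of crude Monte Carlo. With many sites, some restriction on $r$ is thus necessary.

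\subsection{Continuous case}

Let $T=[0,1]^d$. For $m>0$, let $\cB_m$ be the class of correlation functions of almost surely continuous fields with $E\sup_Tf\le m$. Every continuous field belongs to one of these classes.

\begin{theorem}\label{t:bounded}
For every $m>0$, as $b\to\infty$,
$$
\log V(\cB_m,b)\sim\log V^*(\cB_m,b)\sim\frac{m^2b^2}{4\sigma_l^2\log b}.
$$
\end{theorem}

For $\alpha,\kappa>0$, let $\cH=\cH(\alpha,\kappa)$ be the class defined by the following condition, in which $p=\lceil\alpha\rceil-1$.
\begin{itemize}
\item[H.] The map $t\mapsto f(t)\in L^2(P)$ is $p$ times continuously differentiable. Its partial derivatives of orders $1,\dots,p$ have norm at most $\kappa$, and those of order $p$ are H\"older continuous with exponent $\alpha-p$ and constant $\kappa$.
\end{itemize}
For $\alpha\le1$, this says that $E(f(t)-f(t'))^2\le\kappa^2|t-t'|^{2\alpha}$.

\begin{theorem}\label{t:holder}
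There are positive constants $c,C$ such that, for large $b$,
$$
cb^{2d/(d+2\alpha)}\le\log V(\cH,b)\le\log V^*(\cH,b)\le Cb^{2d/(d+2\alpha)} .
$$
The subclass $\cH_0$ of stationary correlation functions satisfies $\log V(\cH_0,b)\ge cb^{1/(3+6\alpha)}$.
\end{theorem}

The last bound rules out uniform polynomial efficiency for stationary fields. We do not determine the exact exponent for that subclass.

So far the model has been chosen independently of the sample. If the sample is used to tune or optimize $r$, the estimates need to be accurate for all models at once. Let $Z_n(r,\sigma,\mu)$ be the average of $L_{r,\sigma,\mu}(b)$ over independent draws $\xi^{(1)},\dots,\xi^{(n)}$ from $Q$.

\begin{theorem}\label{t:simul}
Fix $b>\mu_u$.
\begin{enumerate}
\item[(i)] If $\alpha>d/2$, then for $Q^*$ and the pivoted Cholesky factorization, almost surely,
$$
\sup_{r\in\cH,\ \sigma,\ \mu}\big|Z_n(r,\sigma,\mu)/w_{r,\sigma,\mu}(b)-1\big|\to0\qquad\text{as }n\to\infty.
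$$
\item[(ii)] If $\alpha\le d/2$, then for every scheme and every $n$, there is almost surely an $r\in\cH$ for which all $n$ draws produce an exceedance, whatever $\sigma$ and $\mu$ are. In particular, $\sup_{r\in\cH}Z_n(r,\sigma,\mu)\to1$ almost surely.
\end{enumerate}
\end{theorem}

\begin{remark}\label{r:C4}
Condition C4 of \cite{LX} requires $r$ to be H\"older continuous with a given exponent $\beta'$ and a given constant. For $\beta'\le1$, Theorems \ref{t:holder} and \ref{t:simul}(ii) hold for this class too, with $\alpha=\beta'/2$. Its cost is therefore $\exp\{\Theta(b^{2d/(d+\beta')})\}$. The verification follows the proof of Theorem \ref{t:simul}.
\end{remark}

\section{Proofs of main results}\label{s:proofs}

Positive constants $c,C$ may change from line to line. They may depend on the ranges of $\mu$ and $\sigma$ and on $d,m,\alpha,\kappa$. They depend on $M$ only in Proposition \ref{p:chol}, Theorem \ref{t:fixed} and Lemma \ref{l:universal}. Except in Theorem \ref{t:simul}, $b$ is large. We write $\|\cdot\|_F$ for the Frobenius norm and $\bP$ for the standard normal tail. For $0\le x\le x'$ and $y\ge0$,
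$$
\bP(x')\le\bP(x)e^{-(x'^2-x^2)/2},\qquad \bP(x)\ge\frac{e^{-x^2/2}}{\sqrt{2\pi}(1+x)},\qquad \bP(x-y)\le e^{(x+1)y}\bP(x).
$$
For a unit vector $v$, let $H(v,z)=\{\ip\xi v>z\}$. Considering $\ip{\xi}{v+v'}$ gives, for $z>0$,
\begin{equation}\label{e:pair}
\frac{P(H(v,z)\cap H(v',z))}{\bP(z)}\le\exp\Big\{-\frac{z^2}2\,\frac{1-\ip v{v'}}{1+\ip v{v'}}\Big\}\le e^{-z^2|v-v'|^2/8}.
\end{equation}
We first state five lemmas, which are proved in Section \ref{s:lemmas}. The first three give the upper bounds. For the pivoted Cholesky factorization, put
$$
\rho_k^2=\sup_t\sum_{j>k}v_j(t)^2,\qquad m_k=E\sup_t\sum_{j>k}v_j(t)\xi_j,\qquad \theta_{k,\gamma}=\sup_t\sum_{j\le k}e^{-\gamma\sqrt{k/j}}v_j(t)^2 .
$$
Note that $\theta_{k,\gamma}\le e^{-\gamma}$, and that $m_k\le E\sup f$ by Jensen's inequality.

\begin{lemma}\label{l:upper}
Let $z=\min_Tu$. For all integers $k,\gamma\ge1$,
$$
\log\frac{E^{Q^*}L^2_{r,\sigma,\mu}(b)}{w^2_{r,\sigma,\mu}(b)}\le5\gamma k+z^2(\rho_k^2+\theta_{k,\gamma})+2zm_k+C\log z .
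$$
\end{lemma}

\begin{lemma}\label{l:decay}
Uniformly over $\cB_m$, $\rho_k^2\le(1+o(1))m^2/(2\log k)$ as $k\to\infty$. Uniformly over $\cH$ and $k\ge1$,
$$
\rho_k^2+\theta_{k,1}\le Ck^{-2\alpha/d},\qquad m_k\le Ck^{-\alpha/d}\sqrt{\log(k+1)} .
$$
\end{lemma}

\begin{lemma}\label{l:universal}
Let $M\ge2$ and $0<\delta<1$. There is a set $Y$ of at most $C\delta^{-(M-1)/2}$ unit vectors in $\R^M$ with the following property. For any unit vectors $x_1,\dots,x_M\in\R^M$, some orthogonal map $O$ satisfies $\dist(Ox_i,Y)\le\delta$ for all $i$.
\end{lemma}

For the lower bounds, suppose that a scheme has worst-case relative second moment $V$ on some class. Suppose also that $P(\sup f>z)\le D\bP(z)$ on that class for $z\in[z_0,z_1]$. Let $S$ be the set of all vectors $v_r(t)$ used for the class. Every $z\in[z_0,z_1]$ is a constant boundary, so
\begin{equation}\label{e:H}
E[W;H(v,z)]\le U\bP(z)^2\quad\text{for all }v\in S,\ z\in[z_0,z_1],\qquad\text{where }U=D^2V.
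\end{equation}
For fields with at most $M$ distinct variables, we may take $D=M$. For $\cB_m$, the Borell--TIS inequality allows $D=e^{Cb}$. For $\cH$, the covering numbers in the canonical metric are uniformly polynomial, so we may take $D=b^C$ \cite[Section 4.1]{AT}.

We say that $S$ \emph{contains a copy} of a list of vectors if it contains vectors with the same Gram matrix. For $|x|\le1$, define the unit vector $\Lambda(x)=(\sqrt{1-|x|^2},x)$.

\begin{lemma}\label{l:cover}
Assume \eqref{e:H} and let $\lambda=z_0^2/32$. There is a set $Y\subset S$ of size $K\le27U/J$ such that
\begin{equation}\label{e:cover}
\sum_{y\in Y}e^{-\lambda|v-y|^2}\ge1\qquad\text{for all }v\in S .
\end{equation}
\begin{enumerate}
\item[(i)] If the upper off-diagonal entries of the Gram matrices of $M$-tuples from $S$ cover a cube of side $h$ in $\R^{M(M-1)/2}$, then $K\ge\{h^2\lambda/(2\pi M)\}^{(M-1)/4}$.
\item[(ii)] Let $k\ge1$, $M\ge2k+2$ and $0<a\le1/4$. If $S$ contains a copy of $(\Lambda(ax_i))_{i\le M}$ for all $x_1,\dots,x_M\in\R^k$ of norm at most $2$, then $K\ge\frac34\{1+\lambda a^2/(2k)\}^{k/4}$.
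\end{enumerate}
\end{lemma}

\begin{lemma}\label{l:sharp}
Assume \eqref{e:H}, and let $z=z_1$ and $0<a\le1$. Suppose that $S$ contains a copy of $(\Lambda(ax_i))_{i\le M}$ for all unit vectors $x_1,\dots,x_M$. Then, with $C$ independent of $a$ and $M$,
$$
\log U\ge z^2\Big\{\frac{a^2}{1+a^2}-C\Big(\frac{z^2}M\Big)^{1/6}\Big\}-C\log z .
$$
\end{lemma}

\begin{proof}[\bf Proof of Theorem \ref{t:fixed} and Proposition \ref{p:chol}]
Suppose that all vectors $v_r(t)$ lie in $\R^M$, within $1/b$ of a finite set $Y$ of unit vectors. Let $G$ be the maximum of $\ip\xi v$ over all unit $v\in\R^M$ within $1/b$ of $Y$. Define
$$
q=\frac{I(G>z_0)}{\bP(\min(G,z_1))},\qquad\frac{dQ}{dP}=\frac12+\frac{q}{2Eq}.
$$
On the event of interest, $G>\min u$, and so $q\ge1/\bP(\min u)\ge1/w$. Hence $L\le2wEq$ and $E^QL^2\le2w^2Eq$.

If $|v-y|\le1/b$, then $\ip\xi v\le\ip\xi y^++|\xi^\perp|/b$. Here $\xi^\perp$ is the component of $(\xi_1,\dots,\xi_M)$ orthogonal to $y$, and is independent of $\ip\xi y$. For $z\in[z_0,z_1]$, it follows that
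$$
P(G>z)\le2|Y|\,\bP(z)\,Ee^{(z+1)|\xi^\perp|/b}\le C|Y|\bP(z).
$$
Summing over the at most $J$ levels $z=z_0+i/z_0$ in $[z_0,z_1]$, we get
$$
Eq\le\sum_z\frac{P(G>z)}{\bP(z+1/z_0)}\le CJ|Y| .
$$
Lemma \ref{l:universal} with $\delta=1/b$ now gives the upper bound of the theorem. A $1/b$-net of the whole sphere gives the upper bound of the proposition.

Every symmetric matrix with unit diagonal and other entries in $[-1/M,1/M]$ is a correlation matrix. Lemma \ref{l:cover}(i) thus gives $27M^2V/J\ge cb^{(M-1)/2}$ for every scheme. For the Cholesky factorization, $S\subset\R^M$ contains an open hemisphere, as one sees by taking the first $M-1$ variables independent. Integrating \eqref{e:cover} over this hemisphere gives $K\ge cb^{M-1}$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t:allM}]
(i) If $M\le b^2$, apply Lemma \ref{l:upper} with $k=M$ and $\gamma=\lceil\log(1+b^2/M)\rceil$. Then $\rho_k=m_k=0$ and $\theta_{k,\gamma}\le M/b^2$, which gives the upper bound. If $M>b^2$, the term $k=\gamma=1$ in \eqref{e:dens} shows that $W\le C$. Hence $V^*\le C/\bP(z_1)\le e^{Cb^2}$.

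For $M=2,3$, the lower bound follows from Theorem \ref{t:fixed}. For $M\ge4$, repeat variables so that only $M'=\min(M,\lfloor b^2\rfloor)$ of them are distinct. Lemma \ref{l:cover}(ii), with $a=1/4$ and $k=\lfloor M'/2\rfloor-1$, gives
$$
\log V\ge cM'\log(1+b^2/M')-2\log M'-C .
$$
As $b\to\infty$, the first term dominates the others uniformly in $M'$. It is also at least $cM\log(1+b^2/M)$.

(ii) The choice $Q=P$ gives $V\le1/\bP(z_1)$. For the converse, use $\min(M,\lceil b^3\rceil)$ distinct variables and apply Lemma \ref{l:sharp} with $a=1$.
\end{proof}

The remaining lower bounds use the following fields. Fix a smooth $\psi:\R^d\to[0,1]$ that has compact support in $(0,1)^d$ and equals $1$ on $[1/4,3/4]^d$. Split $T$ into $M=N^d$ cubes, indexed by $i\in\{0,\dots,N-1\}^d$. For $a\le1/4$ and vectors $x_i$ of norm at most $2$, set
\begin{equation}\label{e:bump}
g(t)=a\sum_i\psi(Nt-i)x_i,\qquad r(t,t')=\ip{\Lambda(g(t))}{\Lambda(g(t'))}.
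\end{equation}
Then $g=ax_i$ on the set $N^{-1}(i+[1/4,3/4]^d)$, which we call the \emph{core} of cube $i$. Any factorization of $r$ therefore contains a copy of $(\Lambda(ax_i))_i$.

\begin{proof}[\bf Proof of Theorem \ref{t:bounded}]
Use Lemma \ref{l:upper} with $k=\lceil b^2/\log^3b\rceil$ and $\gamma=\lceil\log b\rceil$. All terms other than $z^2\rho_k^2$ are $O(b^2/\log^2b)$. Since $z\le z_1\sim b/\sigma_l$ and $\log k\sim2\log b$, Lemma \ref{l:decay} gives the upper bound.

For the lower bound, fix $0<\varepsilon<1$. In \eqref{e:bump}, take arbitrary unit vectors $x_i$, and let
$$
M\asymp b^2\log^{12}b,\qquad a=(1-\varepsilon)m/\sqrt{2\log M}.
$$
The first coordinate of $\Lambda(g(t))$ lies in $[1-a^2,1]$. Hence $E\sup f\le a^2+a\sqrt{2\log(M+1)}\le m$ for large $b$, and all these fields belong to $\cB_m$. Lemma \ref{l:sharp}, with $D=e^{Cb}$, gives
$$
\log V\ge\frac{z_1^2a^2}{1+a^2}-O\Big(\frac{b^2}{\log^2b}\Big)=(1+o(1))\frac{(1-\varepsilon)^2m^2b^2}{4\sigma_l^2\log b}.
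$$
Now let $\varepsilon\to0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t:holder}]
By Lemma \ref{l:decay}, $2zm_k\le Cb^2k^{-2\alpha/d}+C\log(k+1)$. Lemma \ref{l:upper} with $\gamma=1$ thus gives
$$
\log V^*\le C(k+b^2k^{-2\alpha/d}+\log b).
$$
Taking $k=\lceil b^{2d/(d+2\alpha)}\rceil$ proves the upper bound.

In \eqref{e:bump}, the derivatives of $g$ of order $j$ are $O(aN^j)$. If $a=c_0N^{-\alpha}$, the $\alpha$-H\"older norm of $g$ is therefore $O(c_0)$. Since $\Lambda$ is smooth near the origin, $r\in\cH$ for a small constant $c_0$. Take $N=\lceil b^{2/(d+2\alpha)}\rceil$ and $k=\lfloor M/2\rfloor-1$. Then $\lambda a^2/k\asymp1$, and Lemma \ref{l:cover}(ii) gives $\log K\ge cM$. As $D=b^C$, the lower bound follows.

We turn to stationary fields. Let $M=\lfloor b^{1/(3+6\alpha)}\rfloor$, $N=3M^3$ and $n_i=2Mi^2+i$ for $1\le i\le M$. The differences $n_i-n_j$, $i\ne j$, are distinct, because a difference determines first $i-j$ and then $i+j$. Fix a smooth, even, positive definite function $\phi$ on $\R$, supported in $(-1,1)$, with $\phi(0)=1$. For $|c_{ij}|\le M^{-2}$, define
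$$
R(x)=\phi(x)+\sum_{i<j}c_{ij}\{\phi(x-n_i+n_j)+\phi(x+n_i-n_j)\}.
$$
Then $R(0)=1$, and the Fourier transform of $R$ lies between $0$ and twice that of $\phi$. So $R$ is the correlation function of a process whose mean-square derivatives of each order are bounded independently of $M$ and the $c_{ij}$. With $a=c_0N^{-\alpha}$, the function
$$
r(t,t')=1-a^2+a^2R\big(N(t^{(1)}-t'^{(1)})\big)
$$
belongs to $\cH_0$, where $t^{(1)}$ is the first coordinate of $t$. At the sites $(n_i/N,0,\dots,0)$, its off-diagonal values are $1-a^2+a^2c_{ij}$. Lemma \ref{l:cover}(i) applies with $h=cM^{-2-6\alpha}$ and gives $K\ge(cM)^{(M-1)/4}$. This proves the last assertion.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t:simul}]
(i) By Lemma \ref{l:decay}, all $v_r(t)$ belong to
$$
\mathcal K=\Big\{v:\ |v|=1,\ \sum_{j>k}v_j^2\le Ck^{-2\alpha/d}\text{ for all }k\ge1\Big\}.
$$
Choose $1<s<2\alpha/d$. The set $\mathcal K$ is compact for the norm $(\sum_jj^sv_j^2)^{1/2}$, and $\sum_jj^{-s}\xi_j^2<\infty$ almost surely. Hence $v\mapsto\ip\xi v$ is almost surely continuous on $\mathcal K$.

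The nonempty closed sets $F\subset\mathcal K\times[z_0,z_1]$ form a compact space under the Hausdorff metric. The function $\Psi_F(\xi)=\max_{(v,z)\in F}\ip\xi v/z$ is almost surely continuous in $F$. For fixed $F$, the variances are bounded away from zero, so $P(\Psi_F=1)=0$ by Ylvisaker's theorem \cite[Chapter 1]{AW}. The functions $WI(\Psi_F>1)$ are thus almost surely continuous at each given $F$, and are dominated by $W\in L^1(Q^*)$. Dominated convergence and compactness give finite covers by brackets of arbitrarily small $L^1(Q^*)$ size. The strong law of large numbers therefore holds uniformly in $F$. Every event of interest has the form $\{\Psi_F>1\}$ and has probability at least $\bP(z_1)$, which proves (i).

(ii) Let $S=\{v_r(t):r\in\cH,\ t\in T\}$. We claim that $E\max_{v\in S'}\ip\xi v$ is unbounded over finite sets $S'\subset S$. If it were bounded, the majorizing measure theorem \cite[Chapter 2]{Ta} would give sets $S_n\subset\ell^2$ with $|S_n|\le2^{2^n}$ and
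\begin{equation}\label{e:mm}
\sup_{v\in S}\sum_{n\ge0}2^{n/2}\dist(v,S_n)<\infty .
\end{equation}
We construct a field that violates \eqref{e:mm}. Put $N_j=N_1^j$, $M_j=N_j^d$, $k_j=\lfloor M_j/16\rfloor$ and $a_j=c_0N_j^{-\alpha}/j$. Let $n_j$ be the largest integer with $2^{n_j}\le k_j/200$. Choose the integer $N_1$ so large that $k_1\ge200$, the $n_j$ are strictly increasing, and
$$
1+k_1+\dots+k_j\le M_j/4,\qquad 2\sum_{l>j}a_l\le a_j/8\qquad\text{for all }j.
$$

Fix $j$. Consider a set $A$ of at least $M_j/2$ of the cubes of side $1/N_j$, together with points $y_i\in S_{n_j}$, $i\in A$. Let $\mathbf Y$ be the matrix with rows $y_i$. Let $\Pi$ project $\R^A$ onto the orthogonal complement of the leading $\lfloor|A|/2\rfloor$ left singular vectors of $\mathbf Y$. We choose a vector $x_{j,i}\in\R^{k_j}$ of norm at most $2$ for every cube $i$, in such a way that
\begin{equation}\label{e:gen}
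\|\Pi X_A\|_F^2\ge|A|/4\qquad\text{for all such }A\text{ and }\mathbf Y.
\end{equation}
Here $X_A$ has rows $x_{j,i}$, $i\in A$. To see that this is possible, take independent $N(0,1/k_j)$ entries. The norm bounds hold with probability at least $(3/4)^{M_j}$. Since $P(\chi^2_\nu\le\nu/2)\le e^{-\nu/16}$, each instance of \eqref{e:gen} fails with probability at most $e^{-k_jM_j/64}$. There are at most $(1+|S_{n_j}|)^{M_j}\le e^{k_jM_j/144}$ instances, so the total failure probability is below $(3/4)^{M_j}$.

Define $g_j$ by \eqref{e:bump} from $N_j$, $a_j$ and the $x_{j,i}$. Let $g=(g_1,g_2,\dots)$, with the blocks mutually orthogonal, and define $r$ from $g$ as in \eqref{e:bump}. The squared $\alpha$-H\"older norm of $g$ is at most $Cc_0^2\sum_jj^{-2}$. So $r\in\cH$ for small $c_0$.

Suppose that, at some scale $j$, a set $A$ of at least half of the cubes have core points $t_i$ with $|v_r(t_i)-y_i|\le a_j/8$ for some $y_i\in S_{n_j}$. Let $\mathbf V$ have rows $v_r(t_i)$. Deleting the blocks after the $j$th shows that $\mathbf V$ is within Frobenius distance $a_j\sqrt{|A|}/8$ of a matrix of rank at most $|A|/2$. The Eckart--Young theorem then gives $\|\Pi\mathbf Y\|_F\le a_j\sqrt{|A|}/4$. Since $\mathbf V\mathbf V^\top\succeq a_j^2X_AX_A^\top$,
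$$
a_j\|\Pi X_A\|_F\le\|\Pi\mathbf V\|_F\le\tfrac38a_j\sqrt{|A|},
$$
contrary to \eqref{e:gen}. Hence $\dist(v_r(t),S_{n_j})>a_j/8$ on a set of volume at least $2^{-d-1}$. As $\alpha\le d/2$,
$$
\int_T\sum_j2^{n_j/2}\dist(v_r(t),S_{n_j})\,dt\ge c\sum_jN_j^{d/2-\alpha}/j=\infty .
$$
This contradicts \eqref{e:mm} and proves the claim.

Since $Q$ is equivalent to $P$, we may draw $\xi^{(1)},\dots,\xi^{(n)}$ from $P$. Let $\bar\xi$ be their average. Take finite sets $S'\subset S$ whose expected maxima tend to infinity, and let $v$ maximize $\ip{\bar\xi}v$ over $S'$. By Gaussian concentration, $\ip{\bar\xi}v\to\infty$ in probability. Given $\bar\xi$, each $\ip{\xi^{(i)}-\bar\xi}v$ is centered normal with variance at most one. Almost surely, therefore, some $v\in S$ satisfies $\ip{\xi^{(i)}}v>z_1$ for all $i\le n$. For the corresponding $r$, we have $Z_n=n^{-1}\sum_iW(\xi^{(i)})$. This average tends to $1$ under $Q$.
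\end{proof}

To verify Remark \ref{r:C4}, note that a $\beta'$-H\"older bound on $r$ implies Condition H with $\alpha=\beta'/2$. This gives the upper bound. Conversely, the functions $|g(t)|^2$, $\ip{g(t)}{g(t')}$ and $a^2R(N\cdot)$ used at a single scale are $O(a^2)$ and have Lipschitz constant $O(a^2N)$. Their $\beta'$-H\"older constants are thus $O(a^2N^{\beta'})=O(c_0^2)$. In the last proof, the $j$th scale contributes $O(c_0^2/j^2)$. All these correlation functions therefore satisfy C4 when $c_0$ is small.

\subsection{Proofs of supporting lemmas}\label{s:lemmas}

\begin{proof}[\bf Proof of Lemma \ref{l:upper}]
Let $A$ be the event of interest. Let $Q_{k,\gamma}$ be the law in Algorithm \ref{alg} given $k$ and $\gamma$, and put $\omega_j=1-s_j^{-2}$. By \eqref{e:dens} and the bound $\prod_{j\le k}s_j^2\le2^ke^{2\gamma k}$,
$$
E^{Q^*}L^2=E[W;A]\le2^{k+\gamma}E^{Q_{k,\gamma}}\Big[\Big(\frac{dP}{dQ_{k,\gamma}}\Big)^2;A\Big]\le e^{5\gamma k}E^{Q_{k,\gamma}}\Big[e^{-\sum_{j\le k}\omega_j\xi_j^2};A\Big].
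$$
Split $T$ into at most $z^2+2$ nonempty sets
$$
T_s=\Big\{t:\ s-z^{-2}<\sum_{j>k}v_j(t)^2\le s\Big\},\qquad s\in z^{-2}\mathbb Z,\quad0\le s\le\rho_k^2+z^{-2}.
$$
Let $G_s=\sup_{t\in T_s}\sum_{j>k}v_j(t)\xi_j$. It has the same law under $Q_{k,\gamma}$ and $P$, and Gaussian concentration gives $Ee^{2zG_s}\le e^{2zm_k+2z^2s}$.

On $A$, we have $f(t)>z$ for some $s$ and some $t\in T_s$. Since $1/\omega_j=1+e^{-\gamma\sqrt{k/j}}$, completing the square gives
$$
\sum_{j\le k}\omega_j\xi_j^2\ge2z\sum_{j\le k}v_j(t)\xi_j-z^2\sum_{j\le k}\frac{v_j(t)^2}{\omega_j}\ge2z(z-G_s)-z^2(1-s+z^{-2}+\theta_{k,\gamma}).
$$
Summing over $s$, we obtain
$$
E^{Q^*}L^2\le(z^2+2)\exp\{5\gamma k-z^2+z^2(\rho_k^2+\theta_{k,\gamma})+2zm_k+2\}.
$$
The lemma follows because $w\ge\bP(z)$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{l:decay}]
Consider $\cB_m$ first. Fix $0<\varepsilon<1/2$ and write $\rho=\rho_k$. We may assume that $\rho\ge1/\log k$. Let $y_i=v_r(t_i)$, $i\le k$, be the pivots. Each is at distance at least $\rho$ from the span of the earlier ones. So any $n$ of them have Gram determinant at least $\rho^{2n}$.

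The operator $\sum_iy_iy_i^\top$ has trace $k$, so the number $q$ of its eigenvalues above $\log k$ is at most $k/\log k$. Let $x_i$ be the component of $y_i$ orthogonal to the corresponding eigenvectors. Suppose that $n\ge k/2$ indices satisfy $|x_i|^2<(1-\varepsilon)\rho^2$. In the Gram matrix of those $y_i$, the largest $q$ eigenvalues sum to at most $n$, and the others sum to at most $n(1-\varepsilon)\rho^2$. With $\beta=q/n\le2/\log k$, the arithmetic-geometric mean inequality gives
$$
1\le\beta^{-\beta}(1-\beta)^{-(1-\beta)}\rho^{-2\beta}(1-\varepsilon)^{1-\beta}.
$$
The right side tends to $1-\varepsilon$, so this is impossible for large $k$.

At least $k/2$ indices therefore satisfy $|x_i|^2\ge(1-\varepsilon)\rho^2$. Moreover $\sum_j\ip{x_i}{x_j}^2\le\log k$. For each $i$, at most $\varepsilon^{-2}\log^5k$ indices $j$ thus have $|\ip{x_i}{x_j}|>\varepsilon\rho^2$. Greedy selection yields $k^{1-o(1)}$ indices among which
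$$
|y_i-y_j|^2\ge|x_i-x_j|^2\ge2(1-2\varepsilon)\rho^2\qquad(i\ne j).
$$
Comparison with independent variables, by the Sudakov--Fernique inequality, gives $m\ge(1-o(1))\rho\sqrt{2(1-2\varepsilon)\log k}$. Let $\varepsilon\to0$.

Now consider $\cH$. Taylor expansion on a regular partition of $T$ shows that $\{v_r(t):t\in T\}$ lies within $Ck^{-\alpha/d}$ of some $k$-dimensional subspace, for every $k\ge1$. We use the following result of DeVore, Petrova and Wojtaszczyk \cite{DPW}. If a compact subset of the unit ball of a Hilbert space has Kolmogorov widths at most $Ck^{-s}$, then greedy selection of the farthest point from the current span has error at most $C'k^{-s}$, with $C'$ depending only on $C$ and $s$. Pivoting is exactly this selection, so $\rho_k\le Ck^{-\alpha/d}$.

Splitting the sum in $\theta_{k,1}$ into the blocks $2^{-i-1}k<j\le2^{-i}k$ gives
$$
\theta_{k,1}\le C\sum_{i\ge0}e^{-2^{i/2}}(2^{-i}k)^{-2\alpha/d}\le Ck^{-2\alpha/d}.
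$$
Finally, the canonical metric of $\sum_{j>k}v_j(t)\xi_j$ is at most $\min(2\rho_k,C|t-t'|^{\min(\alpha,1)})$. Dudley's entropy bound gives the estimate for $m_k$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{l:universal}]
Put $\eta=\sqrt\delta$, and identify $\R^i$ with the span of the first $i$ coordinate vectors. Relabel the vectors so that, among $x_i,\dots,x_M$, the vector $x_i$ is farthest from $E_{i-1}=\operatorname{span}(x_1,\dots,x_{i-1})$. The distances $p_i=\dist(x_i,E_{i-1})$ are nonincreasing, and $p_1=1$. Let $k$ be the last index with $p_k\ge\eta$.

Apply an orthogonal map so that $x_i\in\R^i$ for all $i$. Then $E_k=\R^k$, and every $x_i$ is within $\eta$ of $\R^k$. All later maps act on $\R^k$ and fix its orthogonal complement. In particular, $x_i\in\R^i$ remains true for $i>k$.

\emph{Coarse step.} Triangularize the projections of the vectors onto $\R^k$ in the reverse order $M,M-1,\dots,1$. This gives $\dist(x_i,\R^{M-i+1})\le\eta$ for every $i$.

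\emph{Fine step.} Call a coordinate \emph{rounded} if it is an integer multiple of $\eta/\sqrt M$. For $i=1,\dots,k$ in turn, we find an orthogonal map that fixes $x_1,\dots,x_{i-1}$, moves each vector by at most $2\eta$, and leaves at most $i$ coordinates of $x_i$ unrounded.

Write $x_i=x+y$ with $x\in E_{i-1}$ and $y\perp E_{i-1}$, so that $|y|=p_i\ge\eta$. The affine space $x+(E_{i-1}^\perp\cap\R^k)$ has codimension $i-1$ in $\R^k$. The closed lattice cubes of side $\eta/\sqrt M$ cut it into polytopes of diameter at most $\eta$. If a point has $q$ unrounded coordinates, the smallest face containing it has dimension at least $q-i+1$. Points on vertices and edges therefore have at most $i$ unrounded coordinates.

Let $\Gamma$ be the union of the vertices and edges of those polytopes that meet the segment from $x_i$ to $x_i-\eta y/|y|$. The graph of a polytope is connected, and two intersecting polytopes of this subdivision share a vertex. So $\Gamma$ is connected. By convexity, a polytope containing $x_i$ has a vertex of norm at least one. A polytope containing the other endpoint lies in the unit ball, since its points $x+y'$ satisfy $|y'|\le(|y|-\eta)+\eta$. Hence $\Gamma$ contains a unit vector $x+y'$. It satisfies $|y'|=|y|$ and $|y'-y|\le2\eta$.

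Map $y$ to $y'$ by the rotation in their common plane, or by a reflection if $y'=-y$. This map fixes $E_{i-1}$ and differs from the identity by $|y'-y|/p_i$ in operator norm. Every $x_j$ is within $p_i$ of $E_{i-1}$, and so moves by at most $2\eta$. This completes the fine step.

\emph{Counting.} At the end, each $x_i$ belongs to the fixed set
$$
\Sigma_i=\{x:\ |x|=1,\ \dist(x,\R^{M-i+1})\le(2M+1)\eta,\ \text{at most }i\text{ coordinates are unrounded}\}.
$$
For $i>k$, the last property holds because $x_i\in\R^i$. By the first two properties, $\Sigma_i$ is covered by $C\eta^{-(M-i)}$ balls of radius $\eta$. Each ball meets at most $C$ of the $i$-dimensional flats obtained by fixing $M-i$ coordinates at rounded values. Each flat meets the unit sphere in a sphere of dimension at most $i-1$, whose part in the ball is covered by $C(\eta/\delta)^{i-1}$ sets of diameter $\delta$. As $\eta/\delta=1/\eta$, the set $\Sigma_i$ has a $\delta$-net of size $C\eta^{-(M-1)}$. Let $Y$ be the union of these nets over $i$.
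\end{proof}

The last two proofs use the following inequality. If $A_\theta$ are events of positive probability and $\pi$ is a probability measure on the indices, then
\begin{equation}\label{e:aff}
\sup_\theta\frac{E[W;A_\theta]}{P(A_\theta)^2}\ \ge\ \Bigg\{\iint\frac{P(A_\theta\cap A_{\theta'})}{\sqrt{P(A_\theta)P(A_{\theta'})}}\,\pi(d\theta)\pi(d\theta')\Bigg\}^{-1}.
\end{equation}
Indeed, let $p_\theta=I(A_\theta)/P(A_\theta)$. Two applications of H\"older's inequality give
$$
1=E\int p_\theta\,d\pi\le\Big\{E\Big[W\int p_\theta^2\,d\pi\Big]\Big\}^{1/3}\{EW^{-1}\}^{1/3}\Big\{E\Big(\int\sqrt{p_\theta}\,d\pi\Big)^2\Big\}^{1/3},
$$
and $EW^{-1}=1$. In particular, $U\ge1$ in \eqref{e:H}.

\begin{proof}[\bf Proof of Lemma \ref{l:cover}]
Let $z_0\le z\le z'$. The probability of $H(v,z)\cap H(v',z')$ is at most $\bP(z')$. By \eqref{e:pair}, it is also at most $\bP(z)e^{-z^2|v-v'|^2/8}$. The geometric mean of these bounds, with weights $3/4$ and $1/4$, gives
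$$
\frac{P(H(v,z)\cap H(v',z'))}{\sqrt{\bP(z)\bP(z')}}\le e^{-z_0|z-z'|/4}\,e^{-\lambda|v-v'|^2}.
$$
For independent uniform $z,z'\in[z_0,z_1]$, the first factor has mean at most $9/J$.

Start with $Y$ empty, and keep adding points of $S$ that violate \eqref{e:cover}. When $Y$ has $K$ points, the average of $e^{-\lambda|y-y'|^2}$ over $Y^2$ is at most $3/K$. Applying \eqref{e:aff} to the uniform law on $Y\times[z_0,z_1]$ gives $U\ge JK/27$. The procedure therefore stops, with $K\le27U/J$.

For $v_1,\dots,v_M\in S$, multiplying the inequalities \eqref{e:cover} gives
\begin{equation}\label{e:prod}
\sum_{\mathbf Y\in Y^M}e^{-\lambda\|\mathbf V-\mathbf Y\|_F^2}\ge1,
\end{equation}
where $\mathbf V$ and $\mathbf Y$ have rows $v_i$ and $y_i$.

(i) We have $\sum_{i<j}(\ip{v_i}{v_j}-\ip{y_i}{y_j})^2\le2M\|\mathbf V-\mathbf Y\|_F^2$. Insert this in \eqref{e:prod} and integrate over the cube. The result is
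$$
h^{M(M-1)/2}\le K^M(2\pi M/\lambda)^{M(M-1)/4}.
$$

(ii) Let $\mathbf V$ be a copy of $(\Lambda(ax_i))_i$, and let $X$ have rows $x_i$. Then $\mathbf V$ has rank at most $k+1$, and $\mathbf V\mathbf V^\top\succeq a^2XX^\top$. Let $\Pi_{\mathbf Y}$ project $\R^M$ onto the orthogonal complement of the leading $k+1$ left singular vectors of $\mathbf Y$. By the Eckart--Young theorem, $\|\Pi_{\mathbf Y}\mathbf Y\|_F\le\|\mathbf V-\mathbf Y\|_F$. Hence
$$
a\|\Pi_{\mathbf Y}X\|_F\le\|\Pi_{\mathbf Y}\mathbf V\|_F\le2\|\mathbf V-\mathbf Y\|_F .
$$
So $\sum_{\mathbf Y}\exp(-\lambda a^2\|\Pi_{\mathbf Y}X\|_F^2/4)\ge1$ whenever all $|x_i|\le2$. If $X$ has independent $N(0,1/k)$ entries, this condition holds with probability at least $(3/4)^M$. Also, $k\|\Pi_{\mathbf Y}X\|_F^2$ is then chi-square with $k(M-k-1)\ge kM/2$ degrees of freedom. Taking expectations gives $(3/4)^M\le K^M\{1+\lambda a^2/(2k)\}^{-kM/4}$.
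\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{l:sharp}]
Put $\varepsilon=(z^2/M)^{1/6}$ and $\Theta=4z^2/\varepsilon^2$. Since $U\ge1$, we may assume that $\varepsilon<1/16$.

\emph{Step 1.} We show that every finitely supported probability measure $\pi$ on $S$ gives mass at least $e^{-\Theta}$ to a ball whose radius $s\le1$ satisfies
\begin{equation}\label{e:rad}
\log U\ge\frac{z^2s^2}{1+s^2}-C\varepsilon z^2-C\log z .
\end{equation}
Choose a closed ball $B$, with center $y$ and radius $s$, that minimizes $s^2-\Theta^{-1}\log\pi(B)$. Comparison with the unit ball gives $s\le1$ and $\pi(B)\ge e^{-\Theta}$. If $s^2<16\varepsilon$, then \eqref{e:rad} is trivial. Assume that $s^2\ge16\varepsilon$.

For any unit vector $e$, the cap $\{v\in B:\ip{v-y}e>\varepsilon\}$ lies in the ball with center $y+\varepsilon e$ and radius $\sqrt{s^2-\varepsilon^2}$. Minimality of $B$ therefore gives
\begin{equation}\label{e:caps}
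\pi\big(\ip{v-y}e>\varepsilon\mid B\big)\le e^{-4z^2},\qquad\pi\big(|v-y|^2\le s^2-\varepsilon^2\mid B\big)\le e^{-4z^2}.
\end{equation}
Fix a unit vector $e_0$ with $y=|y|e_0$. Let $G$ consist of those $v\in B\cap S$ for which $|\ip{v-y}{e_0}|\le\varepsilon$ and $|v-y|^2>s^2-\varepsilon^2$. Then $\pi(G\mid B)\ge1/2$. For $v\in G$, write $v=\ip v{e_0}e_0+v^\perp$. We have $s^2-2\varepsilon^2\le|v^\perp|^2\le s^2$ and $\ip v{e_0}\ge-\varepsilon$. As $|v|=1$, it follows that
$$
|v^\perp|\ge s-2\varepsilon\ge s/2,\qquad\ip v{e_0}\ge\sqrt{1-s^2}-2\varepsilon .
$$

Define
$$
h_0=\frac{z\sqrt{1-s^2}}{1+s^2},\qquad h=\frac{2sz}{1+s^2}+\frac{12\varepsilon z}s,\qquad
A_v=\{h_0\le\ip\xi{e_0}\le h_0+1\}\cap H\Big(\frac{v^\perp}{|v^\perp|},h\Big).
$$
On $A_v$,
$$
\ip\xi v>\Big(\frac{(1-s^2)z}{1+s^2}-4\varepsilon z\Big)+\Big(\frac{2s^2z}{1+s^2}+4\varepsilon z\Big)=z,
$$
so $A_v\subset H(v,z)$. Moreover $h\le\min(2z,3sz)$, and
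$$
P(A_v)\ge cz^{-2}e^{-(h_0^2+h^2)/2},\qquad h_0^2+\frac{h^2}2\le\frac{z^2}{1+s^2}+C\varepsilon z^2 .
$$

Draw $v$ and $v'$ independently from $\pi(\cdot\mid G)$. Since $\ip{v^\perp}{v'^\perp}=\ip{v^\perp}{v'-y}$, the first bound in \eqref{e:caps} shows that this inner product exceeds $\varepsilon$ with probability at most $2e^{-4z^2}\le2e^{-h^2/2}$. Otherwise, the normalized vectors have inner product at most $4\varepsilon/s^2$. In that case, \eqref{e:pair} gives
$$
\frac{P(A_v\cap A_{v'})}{P(A_v)}\le\exp\Big\{-\frac{h^2}2+\frac{4\varepsilon h^2}{s^2}\Big\}\le\exp\Big\{-\frac{h^2}2+36\varepsilon z^2\Big\}.
$$
All the events $A_v$ have the same probability. By \eqref{e:aff} and \eqref{e:H},
$$
Ue^{-z^2}\ge\sup_{v\in G}E[W;A_v]\ge cz^{-4}\exp\Big\{-h_0^2-\frac{h^2}2-36\varepsilon z^2\Big\},
$$
which proves \eqref{e:rad}.

\emph{Step 2.} We show that some radius obtained in this way is almost as large as $a$. Let $k=\lceil\varepsilon^2M\rceil$, and let $x_1,\dots,x_M$ be independent and uniform on $\{\pm k^{-1/2}\}^k$. For each outcome, fix a copy $(v_i)$ of $(\Lambda(ax_i))$ in $S$. Let $\pi$ be the law of $v_i$ for a uniformly chosen index $i$.

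Apply Step 1 repeatedly, each time to $\pi$ conditioned on the part not yet covered. At most $\lceil e^\Theta\log(1/\varepsilon)\rceil$ balls cover all but $\varepsilon$ of the mass. Let $Y$ be the set of their centers and $s$ their largest radius. Then $s$ satisfies \eqref{e:rad}, the centers have norm at most $2$, and $\log|Y|\le C\Theta$. Furthermore,
\begin{equation}\label{e:quant}
E\min_{\mathbf Y\in Y^M}\frac1M\sum_i|v_i-y_i|^2\le s^2+9\varepsilon .
\end{equation}

For each outcome, there is a linear isometry $O:\R^k\to\ell^2$ with $O^\top v_i=ax_i$ for all $i$. Hence
$$
\sum_i|v_i-y_i|^2\ge\sum_i|ax_i-O^\top y_i|^2\ge Ma^2-2F_{\mathbf Y},\qquad\text{where }F_{\mathbf Y}=\sup_{\|O'\|\le1}\sum_i\ip{O'x_i}{y_i}.
$$
The variable $F_{\mathbf Y}$ does not depend on the chosen copy. It is the nuclear norm of $\sum_iy_ix_i^\top$, an operator of rank at most $k$. Therefore
$$
EF_{\mathbf Y}\le\Big(kE\Big\|\sum_iy_ix_i^\top\Big\|_F^2\Big)^{1/2}\le2\sqrt{kM}.
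$$
It is also a convex, $2\sqrt M$-Lipschitz function of the entries of the $x_i$. Concentration for convex Lipschitz functions of independent bounded variables \cite[Theorem 6.10]{BLM} gives $P(F_{\mathbf Y}>EF_{\mathbf Y}+t)\le e^{-kt^2/(32M)}$. A union bound over $Y^M$ now yields
$$
\frac1ME\max_{\mathbf Y}F_{\mathbf Y}\le2\sqrt{k/M}+C\sqrt{\Theta/k}\le C\varepsilon .
$$
Together with \eqref{e:quant}, this shows that $s^2\ge a^2-C\varepsilon$. Substitution in \eqref{e:rad} completes the proof.
\end{proof}

\end{document}
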